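# Sharp Growth Conditions for Duality in Nonsmooth Constrained Linear Convex Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multidimensional linear stochastic control with bounded random coefficients, a general filtration and extended-valued convex costs. Suppose that the costs satisfy a coercivity bound given by the conjugate of a Young function $G$, and that $G(r\xi)$ is integrable for every $r>0$, where $\xi$ is a lognormal variable determined by the data. In integrability classes adapted to $G$, we prove the dual stochastic maximum principle, the primal-dual relation, the absence of a duality gap and, for feasible problems, the existence of an optimal control. No differentiability or rank condition is used. If instead the costs are bounded above by a Young function around one trajectory, the analogous integrability for a single $r>0$ gives the primal maximum principle and, when the value is finite, a dual solution. Both tests are exact: every Young function that fails one of them yields a scalar problem for which the corresponding maximum principle is false.

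**Keywords:** linear convex stochastic control, dual stochastic maximum principle, primal-dual relation, Orlicz spaces, growth conditions, state constraints.

**AMS MSC2020:** 93E20, 49N15, 49K45, 46E30

## 1 Introduction

A linear convex (LC) stochastic control problem asks to minimize a convex cost along a controlled linear stochastic differential equation (SDE). Its dual is again an LC problem, and one expects the optimal state of each problem to be the adjoint process of the other. This picture is due to Bismut [4, 5], who formulated it for square-integrable processes. He showed that two processes satisfy the coextremality conditions exactly when both are optimal and there is no duality gap. The question is then when an optimizer of one problem has a coextremal partner, that is, when the stochastic maximum principle (SMP) is necessary.

Cadenillas and Karatzas [6] prove the primal SMP for differentiable costs under integrability conditions on the gradients. Duality for a scalar state and quadratic costs is developed in [14, 15], and with regime switching and a terminal constraint in [17]. Strong duality for quadratic costs and a linear terminal constraint is proved in [24] under uniform convexity and surjectivity. The recent duality of [1], based on pathwise penalization, is of a different kind.

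Our starting point is the paper of Dela Vega and Zheng [7]. Its Theorems 2–4 give a dual SMP and a primal-dual relation in several dimensions. They require a rank condition on one diffusion matrix, a domination condition on difference quotients, differentiability in the state, and a terminal cost with bijective gradient. All processes are square-integrable, and an optimizer is assumed to be given. Markov modulation and state constraints are left open.

We remove the rank, domination, differentiability and bijectivity conditions, and find the exact growth condition that can replace them. It is the convergence of
$$\int_{\mathbb R}G(re^{\theta s})\,e^{-s^2/(2T)}\,ds,$$
where the Young function $G$ describes the growth of the costs and $\theta$ is an explicit volatility.

* If the costs are coercive at the rate $G^*$ (Assumption 1), convergence for **every** $r>0$ gives the dual SMP, the primal-dual relation, no gap, and an optimal control when the problem is feasible (Theorem 1). State constraints and Markov modulation are allowed.
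* If the costs grow at most like $G$ around one trajectory (Assumption 2), convergence for **some** $r>0$ gives the primal SMP and, when the value is finite, a dual solution (Theorem 2).
* Neither condition can be weakened, for any $G$, even if no moment condition is imposed on the adjoint process (Theorem 3).

The admissible classes depend on $G$. For quadratic $G$, Theorem 1 holds in the square-integrable classes of [7], and its necessary condition applies to optimizers in those classes for every $G$ that passes the test. As an illustration, coercivity of order $|x|\exp(\mu\sqrt{2\log|x|})$ guarantees the dual SMP if and only if $\mu>\theta\sqrt T$.

Several ideas come from earlier work. We obtain multipliers by Rockafellar's perturbation method [22] and, as in [21], read coercivity of one problem as a finiteness condition on the other. With quadratic bounds this is standard. Orlicz duality is used for utility maximization in [2, 3], in discrete time in [16], and for a robust mean field SMP in [8]. Our first test is analogous to the condition of Kramkov and Schachermayer [13] that the dual value function be finite. The scale $x\exp(\mu\sqrt{2\log x})$ was found for scalar backward SDEs (BSDEs) by Hu and Tang [11], and Fan and Hu [10] use a time-dependent Young function in the critical case. For deterministic autonomous variational problems, Koch and Kristensen [12] obtain Euler–Lagrange conditions without upper growth bounds; Section 4.3 shows that multiplicative noise rules this out. To our knowledge, the two exact criteria for LC control are new.

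Section 2 sets up the two problems. Section 3 transforms the dual problem and proves Theorems 1 and 2. Section 4 gives examples, including the proof of Theorem 3 and an example showing that the recovery formula of [7] needs correcting when there are more controls than states. Section 5 concludes, and the Appendix constructs the adjoint process.

## 2 Primal and Dual Problems

Let $(\Omega,\mathcal F,\mathbb F,P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial, and let $(W_1,\dots,W_d)$ be an $\mathbb F$-Brownian motion on $[0,T]$. The filtration may be larger than that of $W$. Denote by $\mathcal N$ the set of $\mathbb R^n$-valued càdlàg local martingales $M$ with $M(0)=0$ and $[M,W_i]=0$ for all $i$. Processes are progressively measurable, stopping times take values in $[0,T]$, and sums run over $i=1,\dots,d$. The symbols $c$, $k(t)$ and $k_T$ denote a constant, a $P\otimes dt$-integrable process and an integrable random variable. They are nonnegative and may change from line to line.

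Let $A,C_i$ and $B,D_i$ be bounded processes with values in $\mathbb R^{n\times n}$ and $\mathbb R^{n\times m}$, respectively. A *primal pair* $z=(X,u)$ consists of a process $u$ with $\int_0^T(|u|+\sum|D_iu|^2)dt<\infty$ a.s. and the solution of
$$dX=(AX+Bu)\,dt+\sum(C_iX+D_iu)\,dW_i,\qquad X(0)=x_0.\tag{1}$$
Its cost is
$$J(z)=E\Big[\int_0^Tf(t,X,u)\,dt+g(X(T))\Big].\tag{2}$$
Here $f$ and $g$ are proper convex normal integrands with values in $(-\infty,\infty]$, for the progressive $\sigma$-field and $\mathcal F_T$ respectively; see [23, Chapter 14]. Constraints are expressed by the value $+\infty$. Any cost is defined to be $+\infty$ unless the positive parts of its running and terminal integrands are integrable.

A *dual pair* $w=(Y;\alpha,\beta_1,\dots,\beta_d,M)$ satisfies $\int_0^T(|\alpha|+\sum|\beta_i|^2)dt<\infty$ a.s., $M\in\mathcal N$, and
$$dY=\Big(\alpha-A^\top Y-\sum C_i^\top\beta_i\Big)dt+\sum\beta_i\,dW_i+dM,\tag{3}$$
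with $Y(0)\in\mathbb R^n$ free. In the Brownian filtration $M=0$. Writing $^*$ for convex conjugation, put
$$\beta=B^\top Y+\sum D_i^\top\beta_i,\qquad\phi(t,\cdot)=f(t,\cdot)^*,\qquad h(y)=g^*(-y).\tag{4}$$
The dual cost is
$$\Psi(w)=x_0\cdot Y(0)+E\Big[\int_0^T\phi(t,\alpha,\beta)\,dt+h(Y(T))\Big].\tag{5}$$
We call $z$ *square-integrable* if $u\in L^2(P\otimes dt)$. We call $w$ square-integrable if $\alpha,\beta_i\in L^2(P\otimes dt)$ and $M$ is a square-integrable martingale.

Define
$$\begin{aligned}\Delta(z,w)=E\Big[&\int_0^T\big(f(t,X,u)+\phi(t,\alpha,\beta)-X\cdot\alpha-u\cdot\beta\big)dt\\&+g(X(T))+h(Y(T))+X(T)\cdot Y(T)\Big].\end{aligned}\tag{6}$$
The running and terminal integrands are nonnegative by Fenchel's inequality. Following [4], we call $z$ and $w$ *coextremal* if $\Delta(z,w)=0$, that is, if almost everywhere
$$(X,u)\in\partial\phi(t,\alpha,\beta),\qquad-X(T)\in\partial h(Y(T)).\tag{7}$$
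Equivalently, $(\alpha,\beta)\in\partial f(t,X,u)$ and $-Y(T)\in\partial g(X(T))$. Together with (3), the latter conditions are the adjoint equation and maximum condition of the primal SMP.

**Lemma 1.** *Suppose that $X\cdot Y$ is of class (D).*

(i) *If $J(z)<\infty$ and $\Psi(w)<\infty$, then both are finite and $J(z)+\Psi(w)=\Delta(z,w)$. Hence $J(z)\ge-\Psi(w)$ in all cases.*

(ii) *If $\Delta(z,w)=0$ and the four integrands in (2) and (5) have integrable negative parts, then $J(z)=-\Psi(w)\in\mathbb R$.*

*Proof.* Let $\ell=X\cdot\alpha+u\cdot\beta$. By Itô's formula, $X\cdot Y-\int_0^\cdot\ell\,dt$ is a local martingale. Choose localizing times $\tau_j$, increasing and eventually equal to $T$, with $\int_0^{\tau_j}|\ell|dt\le j$. Then
$$E\int_0^{\tau_j}\ell\,dt\to E[X(T)\cdot Y(T)]-x_0\cdot Y(0)\in\mathbb R.$$
If one of $\ell^+,\ell^-$ is integrable, monotone convergence shows that $\ell$ is integrable, with this limit as its integral. In (i) we have $\ell\le f+\phi$ and $-X(T)\cdot Y(T)\le g+h$, so $\ell^+$ is integrable. In (ii) both inequalities are equalities, so $\ell^-$ is integrable. In either case all terms in (6) are then integrable, and the identity follows. $\square$

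By a *Young function* we mean a convex $G:[0,\infty)\to[0,\infty)$ that vanishes only at $0$, with $G(r)/r\to0$ as $r\to0$ and $G(r)/r\to\infty$ as $r\to\infty$. Its conjugate $G^*(s)=\sup_{r\ge0}(rs-G(r))$ is again a Young function. For $\theta\ge0$, consider the condition
$$\int_{\mathbb R}G(re^{\theta s})\,e^{-s^2/(2T)}\,ds<\infty.\tag{8}$$
We say that $(G,\theta)$ passes the *strong test* if (8) holds for all $r>0$, and the *weak test* if it holds for some $r>0$. Both tests hold if $\theta=0$ or if $G$ has polynomial growth.

To define the admissible classes, set
$$G_t(r)=E\,G\big(re^{\theta|W_1(T-t)|}\big)\in[0,\infty].$$
Then $G_t\ge G_T=G$, and $G_0(r)<\infty$ is equivalent to (8). For càdlàg adapted $\mathbb R^n$-valued processes $Z$, define the vector spaces
$$\begin{aligned}\mathcal M(G,\theta)&=\{Z:\ G_t(c|Z(t)|)\text{ is of class (D) for every }c>0\},\\ \mathcal L(G,\theta)&=\{Z:\ \sup_\tau E\,G_\tau^*(\lambda|Z(\tau)|)<\infty\text{ for some }\lambda>0\},\end{aligned}$$
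where $G_t^*$ is the conjugate of $G_t$ and $\tau$ ranges over stopping times. For $G(r)=r^2$, these conditions say that $|Z|^2$ is of class (D) and that $\sup_\tau E|Z(\tau)|^2<\infty$, respectively.

**Lemma 2.** *If $Z\in\mathcal M(G,\theta)$ and $Z'\in\mathcal L(G,\theta)$, then $|Z||Z'|$ is of class (D).*

*Proof.* Young's inequality gives
$$|Z(\tau)||Z'(\tau)|\le\frac{G_\tau^*(\lambda|Z'(\tau)|)}{c\lambda}+\frac{G_\tau(c|Z(\tau)|)}{c\lambda}.$$
For large $c$ the first term has small expectation, uniformly in $\tau$. For each $c$ the second term is uniformly integrable. $\square$

For bounded $\mathbb R^{n\times n}$-valued processes $S_1,\dots,S_d$, define the *radial volatility*
$$\nu(S_i)=\operatorname*{ess\,sup}_{\omega,t}\ \max_{|e|=1}\Big(\sum(e\cdot S_ie)^2\Big)^{1/2}.$$
It is unchanged by transposition and by changes of sign. The dual SMP uses only the first of the following assumptions, and the primal SMP only the second. The inequalities are required almost everywhere, for all $x,u$.

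**Assumption 1.** *There are a Young function $G$ and bounded $\mathbb R^{m\times n}$-valued processes $\Gamma_i$ with $\nu(B\Gamma_i)\le\theta$ such that, with $\Pi=I_m-\sum\Gamma_iD_i$,*
$$f(t,x,u)\ge G^*(|\Pi u|)-k(t),\qquad g(x)\ge G^*(|x|)-k_T.\tag{9}$$

**Assumption 2.** *There are a Young function $\tilde G$, a primal pair $z^0=(X^0,u^0)$ and a bounded $\mathbb R^{m\times n}$-valued process $\Lambda$ with $\nu(C_i+D_i\Lambda)\le\sigma$ such that*
$$f(t,X^0+x,u^0+\Lambda x)\le k(t)+\tilde G(|x|),\qquad g(X^0(T)+x)\le k_T+\tilde G(|x|).\tag{10}$$

**Remark 1.** Assumption 1 has two extreme cases. With $\Gamma_i=0$ we may take $\theta=0$. The $D_i$ are then arbitrary, and any uniform superlinear growth of $f$ in $u$ and of $g$ in $x$ suffices. If instead $\sum D_i^\top D_i$ is uniformly positive definite, the choice $\Gamma_i=(\sum_jD_j^\top D_j)^{-1}D_i^\top$ gives $\Pi=0$. Then $f$ need only be bounded below by $-k$.

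Under Assumption 2 we centre the problem at $z^0$. The centred problem has initial state $0$ and costs $f^0(t,x,u)=f(t,X^0+x,u^0+u)$ and $g^0(x)=g(X^0(T)+x)$. Its dual integrands are
$$\phi^0=\phi-X^0\cdot\alpha-u^0\cdot\beta\ge-k,\qquad h^0(y)=h(y)+X^0(T)\cdot y\ge-k_T.$$
Denote its dual cost by $\Psi^0$. Centring does not change $J$ or $\Delta$. By Itô's formula, $\Psi^0(w)=\Psi(w)$ when $z^0$ and $w$ are square-integrable.

## 3 Transformed Dual Problem and Primal-Dual Relation

The idea of changing the dual controls comes from [7], where $\beta$ becomes a control through the inversion of $D_d$. We use a feedback substitution, which is invertible whatever the ranks. Under Assumption 1, put $v_i=\beta_i+(B\Gamma_i)^\top Y$ and $v=(\alpha,v_1,\dots,v_d)$. Then (3) becomes
$$\begin{aligned}dY={}&\Big[\alpha-A^\top Y+\sum C_i^\top\big((B\Gamma_i)^\top Y-v_i\big)\Big]dt\\&+\sum\big[v_i-(B\Gamma_i)^\top Y\big]dW_i+dM.\end{aligned}\tag{11}$$
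Moreover $(\alpha,\beta)=\mathcal T(Y,v)$, where
$$\mathcal T(y,v)=\Big(\alpha,\ (B\Pi)^\top y+\sum D_i^\top v_i\Big).$$
By (9), $\phi(t,\mathcal T(y,0))\le k+G(|B^\top y|)$ and $h(y)\le k_T+G(|y|)$. These bounds have the same form as (10), so one argument treats both problems.

Consider therefore a system with bounded coefficients,
$$dZ=(\bar AZ+\bar Bv)\,dt+\sum(\bar C_iZ+\bar D_iv)\,dW_i+dM,\qquad\nu(\bar C_i)\le\theta,\tag{12}$$
where $M\in\mathcal N$. A solution $(Z,v,M)$ is *elementary* if there is a stopping time $\tau$ such that $Z,v,M$ are bounded on $[0,\tau]$, while $v=0$ and $M$ is constant after $\tau$. It is *delayed* if, in addition, $M=0$ and $Z,v$ vanish on $[0,\delta)$ for some $\delta\in(0,T)$. We distinguish two cases.

* **Case I.** $(G,\theta)$ passes the strong test, and *test solution* means elementary solution.
* **Case II.** $(G,\theta)$ passes the weak test, and *test solution* means delayed solution.

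**Lemma 3.** (i) *There is $\kappa\ge1$ with the following property. If $Z$ solves (12) on $[\tau,T]$ with $v=0$ and $dM=0$, then for all $c>0$,*
$$E\Big[G\big(c\sup_{\tau\le t\le T}|Z(t)|\big)\,\Big|\,\mathcal F_\tau\Big]\le G_\tau(c\kappa|Z(\tau)|).\tag{13}$$

(ii) *In both cases, the state of every test solution belongs to $\mathcal M(G,\theta)$.*

**Proposition 1.** *Let $F,H$ be proper convex normal integrands with $F(t,y,0)\le k(t)+G(c|y|)$ and $H(y)\le k_T+G(c|y|)$. In Case I or II, let $\mathcal V$ be a vector space of solutions of (12) containing all test solutions. In Case II assume that $Z(0)=0$ throughout $\mathcal V$. Suppose that*
$$I(Z,v)=x_0\cdot Z(0)+E\Big[\int_0^TF(t,Z,v)\,dt+H(Z(T))\Big]$$
*has infimum $V>-\infty$ on $\mathcal V$. Then there are $p\in\mathcal L(G,\theta)$, $N\in\mathcal N$, and processes $a,q_i$ with $\int_0^T(|a|+\sum|q_i|^2)dt<\infty$ a.s., such that*
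$$dp=\Big(a-\bar A^\top p-\sum\bar C_i^\top q_i\Big)dt+\sum q_i\,dW_i+dN.\tag{14}$$
*With $b=\bar B^\top p+\sum\bar D_i^\top q_i$, every element of $\mathcal V$ satisfies*
$$\begin{aligned}E\Big[&\int_0^T\big(F(t,Z,v)+F^*(t,a,b)-a\cdot Z-b\cdot v\big)dt\\&+H(Z(T))+H^*(-p(T))+p(T)\cdot Z(T)\Big]\le I(Z,v)-V.\end{aligned}\tag{15}$$
*In Case I, moreover, $p(0)=x_0$ and $N=0$.*

The lemma and the proposition are proved in the Appendix.

We can now state the main result. Let $\mathcal A$ be the set of primal pairs with $X\in\mathcal L(G,\theta)$, and let $\mathcal D$ be the set of dual pairs with $Y\in\mathcal M(G,\theta)$.

**Theorem 1.** *Let Assumption 1 hold and let $(G,\theta)$ pass the strong test.*

(a) *$\inf_{\mathcal A}J=-\inf_{\mathcal D}\Psi$. If this value is less than $+\infty$, the primal infimum is attained.*

(b) *A pair $\hat w\in\mathcal D$ of finite cost minimizes $\Psi$ over $\mathcal D$ if and only if there is $(p,\hat u)\in\mathcal A$ satisfying*
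$$\begin{cases}dp=(Ap+B\hat u)\,dt+\sum q_i\,dW_i,\qquad p(T)\in-\partial h(\hat Y(T)),\\ p(0)=x_0,\qquad q_i=C_ip+D_i\hat u,\qquad(p,\hat u)\in\partial\phi(t,\hat\alpha,\hat\beta).\end{cases}\tag{16}$$
*In that case, the solutions $(p,\hat u)\in\mathcal A$ of (16) are exactly the minimizers of $J$ over $\mathcal A$, and $\hat w$ is an adjoint process for each of them.*

(c) *Suppose that $\hat w$ has finite cost and minimizes $\Psi$ over the square-integrable dual pairs. Then (16) has a solution $\hat z\in\mathcal A$ such that $J(\hat z)\le-\Psi(\hat w)\le J(z)$ for every square-integrable $z$.*

(d) *If $G(r)=cr^2$, then (a) and (b) also hold with $\mathcal A$ and $\mathcal D$ replaced by the sets of square-integrable pairs.*

*Proof.* Let $\mathcal V$ be either $\mathcal D$ or the space of square-integrable dual pairs. Both contain the elementary solutions of (11), the first by Lemma 3. Suppose that $V=\inf_{\mathcal V}\Psi>-\infty$. We first construct $\hat z\in\mathcal A$ with
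$$J(\hat z)\le-V,\qquad\Delta(\hat z,w)\le\Psi(w)-V\quad\text{for all }w\in\mathcal V.\tag{17}$$

Apply Case I of Proposition 1 to (11), with $F=\phi\circ\mathcal T$ and $H=h$. It gives $p\in\mathcal L(G,\theta)$ with $p(0)=x_0$ and
$$dp=\Big[a+Ap+\sum B\Gamma_i(q_i-C_ip)\Big]dt+\sum q_i\,dW_i,\qquad b=\big(p,(q_i-C_ip)_i\big).$$
Since $\Psi(0)<\infty$, inequality (15) at $w=0$ shows that $F^*(t,a,b)<\infty$ almost everywhere.

By (9), $\operatorname{dom}\phi$ contains $\{0\}\times\operatorname{range}\Pi^\top$. The identity
$$(\alpha,\beta)=(0,\Pi^\top\beta)+\Big(\alpha,\sum D_i^\top\Gamma_i^\top\beta\Big)$$
then gives $\operatorname{dom}\phi+\operatorname{range}\mathcal T=\mathbb R^{n+m}$. Hence the range of $\mathcal T$ meets the relative interior of $\operatorname{dom}\phi$. Under this condition, [20, Theorem 16.3] states that
$$F^*(t,a,b)=\min\{f(t,x,u):\mathcal T^\top(x,u)=(a,b)\}.$$
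Here $\mathcal T^\top(x,u)=(B\Pi u,\,x,\,(D_iu)_i)$. A measurable selection of minimizers [23, Theorem 14.37] gives a process $\hat u$ with
$$B\Pi\hat u=a,\qquad D_i\hat u=q_i-C_ip,\qquad f(t,p,\hat u)=F^*(t,a,b).$$

Put $\hat z=(p,\hat u)$. We have $a\cdot Y+b\cdot v=p\cdot\alpha+\hat u\cdot\beta$ and $h^*(-x)=g(x)$. Thus (15) is the second inequality in (17). At $w=0$ it reads $J(\hat z)+\Psi(0)\le\Psi(0)-V$, which is the first. By (9), $\Pi\hat u$ is therefore integrable, so $\hat u=\Pi\hat u+\sum\Gamma_i(q_i-C_ip)$ is pathwise integrable. The drift of $p$ equals $Ap+B\hat u$. Hence $\hat z\in\mathcal A$, and (17) is proved.

(a) Lemmas 1 and 2 give $J(z)\ge-\Psi(w)$ on $\mathcal A\times\mathcal D$. If $\inf_{\mathcal D}\Psi=-\infty$, both sides of (a) are $+\infty$. Otherwise apply (17).

(b) System (16) says that $(p,\hat u)$ is coextremal with $\hat w$. If $\hat w$ is optimal, (17) provides such a pair. Conversely, let $z\in\mathcal A$ be coextremal with $\hat w$. By (9) and the finiteness of $\Psi(\hat w)$, Lemma 1(ii) applies and gives $J(z)=-\Psi(\hat w)$. So both are optimal. Finally, if $z$ and $\hat w$ are optimal, then $\Delta(z,\hat w)=0$ by (a) and Lemma 1(i).

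(c) Use (17) for the square-integrable class. Lemma 1(i) gives the last inequality, since the states of square-integrable pairs have square-integrable suprema.

(d) For quadratic $G$, square-integrable pairs belong to $\mathcal A$ and $\mathcal D$, respectively. The proofs of (a) and (b) therefore carry over once we show that every $z\in\mathcal A$ of finite cost is square-integrable. For such $z$ we have $\sup_\tau E|X(\tau)|^2<\infty$, and $\Pi u\in L^2$ by (9). Let $U=(\sum|D_iu|^2)^{1/2}$. Since $|u|\le|\Pi u|+cU$, the drift of $|X|^2$ is at least $U^2/4-c(|X|^2+|\Pi u|^2)$. Localization gives $U\in L^2$, and hence $u\in L^2$. $\square$

**Remark 2.** Let $n=m$, and assume the rank condition of [7]. Suppose that $\Psi(0)$ is finite and that the gradients of $\phi$ and $h$ grow linearly, which is the sufficient condition for domination given there. Then Assumption 1 holds with quadratic $G$, $\Gamma_d=D_d^{-1}$ and all other $\Gamma_i=0$. System (16) gives $\hat u=D_d^{-1}(q_d-C_dp)$, and Theorem 1(d) recovers Theorems 2 and 3 of [7]. For $n<m$, see Section 4.4.

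We next pass from the primal problem to the dual. Let $\mathcal A^0$ be the set of primal pairs with $X-X^0\in\mathcal M(\tilde G,\sigma)$, and let $\mathcal D^0$ be the set of dual pairs with $Y\in\mathcal L(\tilde G,\sigma)$.

**Theorem 2.** *Let Assumption 2 hold and let $(\tilde G,\sigma)$ pass the weak test.*

(a) *If $\inf_{\mathcal A^0}J>-\infty$, then $\inf_{\mathcal A^0}J=-\min_{\mathcal D^0}\Psi^0$, and the minimum is attained.*

(b) *A pair $\hat z\in\mathcal A^0$ of finite cost minimizes $J$ over $\mathcal A^0$ if and only if it is coextremal with some $w\in\mathcal D^0$. These $w$ are then exactly the minimizers of $\Psi^0$ over $\mathcal D^0$.*

(c) *If $z^0$ is square-integrable, every minimizer of finite cost among the square-integrable primal pairs is coextremal with some $w\in\mathcal D^0$.*

*Proof.* Put $Z=X-X^0$ and $v=u-u^0-\Lambda Z$. These satisfy (12) with $M=0$ and
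$$\bar A=A+B\Lambda,\qquad\bar B=B,\qquad\bar C_i=C_i+D_i\Lambda,\qquad\bar D_i=D_i.$$
Let $\mathcal U$ be a set of primal pairs which, in these variables, is a vector space containing the delayed solutions. Suppose that $V=\inf_{\mathcal U}J>-\infty$.

Apply Case II of Proposition 1 with $(\tilde G,\sigma)$, $F(t,y,v)=f^0(t,y,\Lambda y+v)$ and $H=g^0$. Define $\hat w$ by $Y=p$, $\beta_i=q_i$, $M=N$ and $\alpha=a-\Lambda^\top b$. Then $\beta=b$, equation (14) is (3), and $F^*(t,a,b)=\phi^0(t,\alpha,\beta)$. Thus $\hat w\in\mathcal D^0$, and (15) becomes
$$\Delta(z,\hat w)\le J(z)-V\quad\text{for all }z\in\mathcal U.\tag{18}$$
At $z=z^0$ this gives $\Psi^0(\hat w)\le-V$.

By Lemma 3 we may take $\mathcal U=\mathcal A^0$. Lemmas 1 and 2, applied to the centred problem, give $J\ge-\Psi^0$ on $\mathcal A^0\times\mathcal D^0$. This proves (a). Necessity in (b) follows from (18). Since $\phi^0\ge-k$ and $h^0\ge-k_T$, Lemma 1(ii) shows that coextremal $\hat z$ and $w$ are both optimal. By (a) and Lemma 1(i), any two optimizers are coextremal. For (c), take the square-integrable pairs as $\mathcal U$ in (18). $\square$

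Together, the two theorems solve the coupled forward-backward system.

**Corollary 1.** *Suppose that the hypotheses of both theorems hold and that $z^0\in\mathcal A$. Then the system (1), (3), (7) has a solution $(\hat z,\hat w)\in\mathcal A\times\mathcal D^0$ in which $\hat z$ minimizes $J$ over $\mathcal A$.*

*Proof.* Since $J(z^0)<\infty$, Theorem 1(a) gives a minimizer $\hat z$. Compare the two bounds on $g$ at one $\omega$, with $x$ pointing in the direction of $X^0(T)$. This gives $G^*\le c+\tilde G$. Hence $G_t^*\le G^*\le c+\tilde G_t$, and so $\mathcal M(\tilde G,\sigma)\subset\mathcal L(G,\theta)$. We may therefore take $\mathcal U=\mathcal A$ in (18). $\square$

The two tests cannot be improved.

**Theorem 3.** *In each part below, the problem can be chosen with $n=m=d=1$, the Brownian filtration, constant $A,B,C,D$ and a real-valued, possibly random, terminal cost.*

(a) *If $(G,\theta)$ fails the strong test, there is a feasible problem satisfying Assumption 1 with the following property. A square-integrable dual pair of finite cost minimizes $\Psi$ over all dual pairs, but is coextremal with no primal pair.*

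(b) *If $(\tilde G,\sigma)$ fails the weak test, there is a problem satisfying Assumption 2 with $z^0=0$ in which $z^0$ has finite cost and minimizes $J$ over all primal pairs, but is coextremal with no dual pair.*

The proof occupies Sections 4.2 and 4.3.

## 4 Examples

### 4.1 Explicit growth rates

Let $\theta,\varrho>0$, and let $G(r)=\exp(\varrho\log^2r)$ for large $r$. For large $s$, the integrand in (8) is $\exp(\varrho(\theta s+\log r)^2-s^2/(2T))$. So the strong test holds exactly when $2\varrho\theta^2T<1$, and the weak test exactly when $2\varrho\theta^2T\le1$. In particular, the two tests differ.

Next let $G^*(s)=s\exp(\mu\sqrt{2\log s})$ for large $s$, with $\mu>0$. Put $s_r=\exp(\log^2r/(2\mu^2))$. For large $r$, the quantity $rs-G^*(s)$ is nonpositive when $s\ge s_r$, and equals $rs/2$ at $s=s_{r/2}$. Therefore
$$\tfrac12r\,s_{r/2}\le G(r)\le r\,s_r.$$
It follows that the strong test holds exactly when $\mu>\theta\sqrt T$.

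Finally, let the controls be confined to a compact convex set containing $u_0$, with the $D_i$ arbitrary. Assume that $f\ge-k$, that $g\ge G^*(|x|)-k_T$ for some Young function $G$, and that
$$\max\{f(t,x,u_0),g(x)\}\le c\exp\big(\varrho\log^2(1+|x|)\big),\qquad2\varrho\,\nu(C_i)^2T<1.$$
Let $X^0$ be the state under the constant control $u_0$. The process $\frac12\log(R^2+|X^0|^2)$ has bounded drift, and its volatility is at most $\nu(C_i)+c/R$. Taking $R$ large shows that $\sup_t\exp(\varrho'\log^2(1+|X^0|))$ is integrable for some $\varrho'>\varrho$ with $2\varrho'\nu(C_i)^2T<1$. So Corollary 1 applies with $\Gamma_i=\Lambda=0$, $\theta=0$, and $\tilde G(r)=\exp(\varrho'\log^2r)$ for large $r$. An optimal control and an adjoint process exist throughout this range, which includes costs growing faster than every polynomial.

### 4.2 Failure of the dual maximum principle

We prove Theorem 3(a). Failure of the strong test forces $\theta>0$. Put
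$$Z(t)=e^{-\theta W(t)-\theta^2t/2},\qquad c_0=\sup\{c\ge0:E\,G(cZ(T))<\infty\}<\infty,\qquad R=c_0Z(T)+1.$$
Take $dX=u(\theta\,dt+dW)$, $x_0=1$, and
$$f(t,x,u)=(|x|-1)^+,\qquad h(y)=\big(G(|y|)-G(R)\big)^+,\qquad g=h^*.$$
Since $h(y)\le G(|y|)$ and $G(R+r)\ge G(R)+G(r)$, we have
$$G^*(|x|)\le g(x)\le R|x|+G^*(|x|).$$
Thus Assumption 1 holds with $\Gamma=1$, and $u=0$ has finite cost.

Here $\phi(\alpha,\beta)=|\alpha|$ if $|\alpha|\le1$ and $\beta=0$, and $\phi=+\infty$ otherwise. A dual pair of finite cost therefore has $\beta_1=-\theta Y$ and
$$Y(T)=Z(T)\Big(y+\int_0^T\frac{\alpha}{Z}\,dt\Big),\qquad|\alpha|\le1,\qquad y=Y(0).$$

We claim that $|y|\le c_0$. Suppose not, and choose $c_0<c_1<c_2<|y|$. Consider the event
$$\Omega_j=\Big\{\sup_t\big|W(t)-\tfrac tTW(T)\big|\le1\Big\}\cap\{W(T)\le-j\}.$$
On $\Omega_j$ we have $1/Z(t)\le ce^{-\theta jt/T}$, so $\int_0^Tdt/Z\le c/j$. For large $j$, it follows that $|Y(T)|\ge c_2Z(T)$ and $R\le c_1Z(T)$ on $\Omega_j$. By convexity,
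$$h(Y(T))\ge(1-c_1/c_2)\,G(c_2Z(T))\quad\text{on }\Omega_j.$$
The first event defining $\Omega_j$ has positive probability and is independent of $W(T)$. Also, $Z(T)$ is bounded on $\{W(T)>-j\}$. Since $E\,G(c_2Z(T))=\infty$, we get $E\,h(Y(T))=\infty$. This proves the claim.

As $\phi,h\ge0$, every dual pair has $\Psi\ge-c_0$. The square-integrable pair given by $\hat Y=-c_0Z$ and $\hat\alpha=0$ attains this value.

Suppose that $(X,u)$ is coextremal with it. Since $\partial\phi(0,0)=[-1,1]\times\mathbb R$, we have $|X|\le1$. Since $h$ vanishes near $\hat Y(T)$, we have $X(T)=0$. The local martingale $XZ$ is dominated by $\sup_tZ(t)$, so it is a martingale. This gives $1=E[X(T)Z(T)]=0$, a contradiction. $\square$

The example violates Theorem 1(b) as well as 1(c). Indeed, $Y\in\mathcal M(G,\theta)$ forces $y=0$ here, so the zero pair is optimal in $\mathcal D$, and the last paragraph applies to it unchanged.

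### 4.3 Failure of the primal maximum principle

We prove Theorem 3(b). Put $Z(t)=e^{\sigma W(t)-\sigma^2t/2}$. By hypothesis, $E\,\tilde G(cZ(T))=\infty$ for all $c>0$. For bounded $\xi\ge0$, the Orlicz norm dominates the Luxemburg norm [18, Chapter III]:
$$\sup\{E[\eta\xi]:\eta\ge0,\ E\,\tilde G^*(\eta)\le1\}\ge\inf\{\lambda>0:E\,\tilde G(\xi/\lambda)\le1\}.$$
Along the truncations of $Z(T)$, the right side tends to infinity. So there are $\eta_j\ge0$ with $E\,\tilde G^*(\eta_j)\le1$ and $E[\eta_jZ(T)]\ge2^j$. The variable $\eta=\sum_{j\ge1}2^{-j}\eta_j$ satisfies $E\,\tilde G^*(\eta)\le1$ and $E[\eta Z(T)]=\infty$.

Take $dX=u\,dt+\sigma X\,dW$ and $x_0=0$. Let $f=0$ for $u\in[0,1]$ and $f=+\infty$ otherwise, and let $g(x)=\max\{\eta x,-1\}$. Since $g(x)\le\tilde G^*(\eta)+\tilde G(|x|)$, Assumption 2 holds with $z^0=0$ and $\Lambda=0$. Every feasible state is nonnegative, so $z^0$ is optimal.

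A dual pair coextremal with $z^0$ would satisfy $\alpha=0$, $\beta=Y\le0$ and $Y(T)=-\eta$. Then $-YZ$ would be a nonnegative local martingale. This gives $E[\eta Z(T)]\le-Y(0)<\infty$, a contradiction. $\square$

**Remark 3.** Fast growth can also cause a duality gap with a deterministic, smooth, strongly convex terminal cost. Keep these dynamics, let $f$ be the indicator of the constraint $u\ge0$, and take $g(x)=\cosh(x-1)$. If $u\ge0$ is not almost everywhere zero, then $P(X(t)>0)>0$ for some $t<T$, and $X(T)\ge X(t)Z(T)/Z(t)$. A lognormal variable has no positive exponential moments, so the cost is infinite. Hence $\min J=\cosh1$. A dual pair of finite cost has $Y\le0$, and $h(y)\ge-y-1$ with equality at $0$. Hence $-\min\Psi=1<\cosh1$.

### 4.4 More controls than states

Let $n=d=1$, $m=2$, $A=C=0$, $B=(0,1)$, $D=(1,0)$ and $x_0=1$. Take $f=(x^2+|u|^2)/2$ and $g=x^2/2$. Assumption 1 holds with $\Gamma=0$ and $G(r)=r^2/2$. The processes
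$$X=\alpha=e^{-t},\qquad Y=-e^{-t},\qquad\beta_1=0,\qquad u=\beta=(0,-e^{-t})^\top$$
satisfy (16). By Theorem 1 and strict convexity, $u$ is the unique optimal control.

These data satisfy the rank and bijectivity assumptions of [7], together with the linear growth conditions given there for the remaining assumptions. The transformed problem of [7] is a coercive quadratic problem, so it has a solution. However, formula (22) of [7] produces a control in the range of $D^\dagger=(1,0)^\top$, whose second component is zero. Thus that formula need not give the optimal control when $n<m$. The reason is that $\beta-B^\top Y$ must lie in the range of $D^\top$, and this restriction is lost when $\beta$ is made a free control. Transformation (11) preserves it.

## 5 Conclusions

For LC problems with bounded coefficients, the integral (8) determines which growth bounds guarantee a maximum principle. Under the lower bound (9), the dual SMP requires convergence for all $r$. Under the upper bound (10), the primal SMP requires convergence for one $r$. These conditions are exact over the respective classes of problems, although an individual problem may satisfy an SMP without them.

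Theorem 1 allows Markov modulation and both terminal and pathwise state constraints, but it does not assert that the dual infimum is attained. Assumption 2, which gives attainment, excludes pure state constraints. Dual attainment under such constraints, and the case of unbounded coefficients, are not settled here.

## Appendix: Proofs of Lemma 3 and Proposition 1

*Proof of Lemma 3.* We use the following consequence of the Dambis–Dubins–Schwarz theorem and the reflection principle [19, Chapters III and V]. Let $K$ be a continuous martingale that vanishes up to a stopping time $\tau$ and satisfies $d\langle K\rangle\le\theta^2dt$. Then, conditionally on $\mathcal F_\tau$, $\sup_tK(t)$ is stochastically dominated by $\theta\sqrt{T-\tau}\,|\chi|$, where $\chi$ is an independent standard normal variable.

(i) The fundamental matrix of (12) is invertible. So on $\{Z(\tau)\ne0\}$ the process $Z$ does not vanish after $\tau$. Put $e=Z/|Z|$ on this event and $e=0$ off it. By Itô's formula, $\log|Z|$ has bounded drift there, and hence
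$$|Z(t)|\le\kappa|Z(\tau)|\exp K(t)\quad(t\ge\tau),\qquad K(t)=\sum\int_\tau^{t\vee\tau}e\cdot\bar C_ie\,dW_i.$$
Since $d\langle K\rangle\le\theta^2dt$, inequality (13) follows.

(ii) Let $\delta=0$ in Case I, and let $\delta$ be the delay in Case II. In both cases $G_\delta$ is finite everywhere. This needs proof only in Case II with $\theta>0$. There, for any $r,r'>0$, the density of $\log r'+\theta W_1(T-\delta)$ is bounded by a multiple of the density of $\log r+\theta W_1(T)$, and we choose $r$ satisfying (8).

Let $\tau$ be the stopping time of the test solution, and let $\rho$ be any stopping time. Because $Z$ vanishes on $[0,\delta]$ in Case II, we may assume $\tau,\rho\ge\delta$. With $K$ as in (i), we have $|Z(\rho)|\le c'\exp K(\rho)$ for a constant $c'$ independent of $\rho$. Set
$$K^{(\rho)}(t)=K(t\wedge\rho)+\theta\big(W_1(t\vee\rho)-W_1(\rho)\big).$$
The strong Markov property and the symmetry of $W_1$ give
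$$G_\rho(c|Z(\rho)|)\le2E\big[G\big(cc'\exp K^{(\rho)}(T)\big)\,\big|\,\mathcal F_\rho\big].$$
The martingale $K^{(\rho)}$ vanishes up to $\delta$, and $d\langle K^{(\rho)}\rangle\le\theta^2dt$. So the variables inside the conditional expectations are all stochastically dominated by one variable with mean $G_\delta(cc')<\infty$. They are therefore uniformly integrable, and so are their conditional expectations. $\square$

*Proof of Proposition 1.* **Step 1: a multiplier.** Let $S$ be the disjoint union of $\Omega\times[0,T]$, with the progressive $\sigma$-field, and $(\Omega,\mathcal F_T)$. Let $\mathfrak m$ be the finite measure equal to $P\otimes dt$ on the first part and to $P$ on the second. We regard a state $Z$ as the function on $S$ given by $Z(t)$ and $Z(T)$ on the two parts. Let $L$ equal $F$ on the first part and $H$ on the second.

Let $E_G$ be the space of measurable $\xi:S\to\mathbb R^n$ with $\int G(c|\xi|)\,d\mathfrak m<\infty$ for all $c$, under the Luxemburg norm. Every continuous linear functional on $E_G$ has the form $\langle a,\xi\rangle=\int a\cdot\xi\,d\mathfrak m$, where $\int G^*(\lambda|a|)\,d\mathfrak m<\infty$ for some $\lambda>0$ [18, Section 4.1]. Define
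$$\pi(\xi)=\inf_{\mathcal V}\Big\{x_0\cdot Z(0)+\int L(Z+\xi,v)\,d\mathfrak m\Big\},\qquad\xi\in E_G.$$
This function is convex. The zero solution shows that it is bounded above near $0$, and $\pi(0)=V$ is finite. Hence $\pi$ is continuous and subdifferentiable at $0$ [9, Chapter I]. A subgradient $a$ satisfies
$$x_0\cdot Z(0)+\int L(Z+\xi,v)\,d\mathfrak m\ge V+\langle a,\xi\rangle\quad\text{on }\mathcal V\times E_G.\tag{19}$$
Write $a(t)$ and $a_T$ for its two parts. Fix $\lambda>0$ such that
$$R=G^*(\lambda|a_T|)+\int_0^TG^*(\lambda|a|)\,dt$$
is integrable.

**Step 2: the adjoint process.** Let $d\Phi=\bar A\Phi\,dt+\sum\bar C_i\Phi\,dW_i$ with $\Phi(0)=I_n$. By (13) and the weak test, $G(c\sup_t|\Phi(t)|)$ is integrable for small $c$. Young's inequality therefore allows us to define the càdlàg process
$$p(t)=-(\Phi(t)^\top)^{-1}E\Big[\Phi(T)^\top a_T+\int_t^T\Phi^\top a\,ds\,\Big|\,\mathcal F_t\Big].$$
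Then $p(T)=-a_T$, and $\Phi^\top p-\int_0^\cdot\Phi^\top a\,ds$ is a martingale.

Every local martingale is the sum of its initial value, an integral with respect to $W$, and an element of $\mathcal N$. This follows from the Kunita–Watanabe decomposition of its continuous part. Applying this to the martingale above, and then using Itô's formula, gives (14).

For a stopping time $\tau$ and $x\in\mathbb R^n$, apply Young's inequality and (13) to the solution $\Phi(\cdot)\Phi(\tau)^{-1}x$. This gives
$$\lambda\,x\cdot p(\tau)\le E[R\mid\mathcal F_\tau]+(1+T)\,G_\tau(\kappa|x|).$$
Taking the supremum over rational $x$, we obtain
$$(1+T)\,G_\tau^*\Big(\frac{\lambda|p(\tau)|}{\kappa(1+T)}\Big)\le E[R\mid\mathcal F_\tau].$$
Hence $p\in\mathcal L(G,\theta)$.

**Step 3: test identities.** Let $(Z',v',M')$ be a test solution. By Lemmas 2 and 3, $Z'\in E_G$ and $Z'\cdot p$ is of class (D). By Itô's formula,
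$$Z'\cdot p-\int_0^\cdot(a\cdot Z'+b\cdot v')\,dt-[M',N]\tag{20}$$
is a local martingale, where the bracket is summed over coordinates. If $M'=0$ and $b\cdot v'$ is bounded, it is of class (D), and so
$$\langle a,Z'\rangle=-Z'(0)\cdot p(0)-E\int_0^Tb\cdot v'\,dt.\tag{21}$$

**Step 4: the additional conclusions in Case I.** Let $(Z',0,M')$ be elementary. Insert $s(Z',0,M')$ and $\xi=-sZ'$ in (19). Since $s\in\mathbb R$ is arbitrary,
$$\langle a,Z'\rangle=-x_0\cdot Z'(0).\tag{22}$$
Take $M'=0$ and $Z'(0)$ arbitrary. Comparison with (21) gives $p(0)=x_0$.

To show that $N=0$, fix a stopping time $\rho$ with $E\sup_{t\le\rho}|N(t)|<\infty$. Let $U$ be a bounded $\mathbb R^n$-valued martingale. Write $U=U'+M''$, where $U'$ is a constant plus an integral with respect to $W$, and $M''\in\mathcal N$. The jumps of $M''$ are bounded. Let $Z''$ solve (12) from $0$ with $v=0$ and martingale $M''$. Put
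$$\tau=\rho\wedge\inf\{t:|Z''(t)|+|M''(t)|\ge j\}.$$
The solution $Z'$ from $0$ with $v=0$ and $M'=M''(\cdot\wedge\tau)$ is elementary.

In (20) we may replace $[M',N]$ by the product $M'\cdot N(\cdot\wedge\tau)$, since they differ by a local martingale. The resulting local martingale is of class (D). Taking expectations and using (22) gives
$$E[M''(\tau)\cdot N(\tau)]=-\langle a,Z'\rangle=0.$$
The product $U'\cdot N$ is also a local martingale, and $U'$ is bounded on $[0,\tau]$. So $E[U'(\tau)\cdot N(\tau)]=0$. Adding the two identities and letting $j\to\infty$ gives $E[U(\rho)\cdot N(\rho)]=0$. As $U$ is arbitrary, $N(\rho)=0$. Such times $\rho$ localize $N$, so $N=0$.

**Step 5: proof of (15).** Fix $(Z,v,M)\in\mathcal V$. We may assume that $I(Z,v)<\infty$, and then $L(Z,v)$ is integrable. Put $b=0$ on the second part of $S$, and define pointwise on $S$
$$\gamma(\xi,v')=L(Z,v)-L(Z+\xi,v+v')+a\cdot\xi+b\cdot v'.$$
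Let $\bar\gamma$ be its supremum over $(\xi,v')$. The left side of (15) is $\int\bar\gamma\,d\mathfrak m$.

The epigraph of $L$ has a sequence of measurable selections that is dense in it at each point of $S$ [23, Theorem 14.5]. Each selection gives a measurable increment $(\xi,v')$. Choose the best among the first $j$ increments and $(0,0)$. This gives measurable $(\xi_j,v_j)$ with
$$0\le\gamma(\xi_j,v_j)\uparrow\bar\gamma.$$

Fix $j$. For $l>1/T$, let
$$S_l=\{|\xi_j|+|v_j|+|b|\le l\}\setminus\big(\Omega\times[0,1/l)\big).$$
Solve (12) from $0$ with control $v_j1_{S_l}$ and $M=0$. Let $\tau_r$ be the first time the norm of this solution reaches $r$, or $T$ if it never does. Remove the points $(\omega,t)$ with $t>\tau_r$ from $S_l$, and call the result $S_{l,r}$. Put $(\xi',v')=(\xi_j,v_j)1_{S_{l,r}}$.

The solution $Z'$ from $0$ with control $v'$ and $M'=0$ is delayed, so it is a test solution in either case. Also, $\xi'$ and $b\cdot v'$ are bounded. Insert $(Z+Z',v+v',M)$ and $\xi=\xi'-Z'$ in (19). By (21),
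$$x_0\cdot Z(0)+\int L(Z+\xi',v+v')\,d\mathfrak m\ge V+\int(a\cdot\xi'+b\cdot v')\,d\mathfrak m.$$
The integrand on the left has an integrable positive part, because $\gamma(\xi',v')\ge0$. We may therefore rearrange to get
$$\int_{S_{l,r}}\gamma(\xi_j,v_j)\,d\mathfrak m\le I(Z,v)-V.$$
Let $r$, then $l$, then $j$ tend to infinity. Monotone convergence gives (15). $\square$

## References

[1] P. Bank and F. de Feo, *Duality methods in stochastic optimal control*, arXiv:2602.17823, (2026).

[2] S. Biagini and A. Černý, *Convex duality and Orlicz spaces in expected utility maximization*, Mathematical Finance, 30 (2020), pp. 85–127.

[3] S. Biagini and M. Frittelli, *A unified framework for utility maximization problems: an Orlicz space approach*, Annals of Applied Probability, 18 (2008), pp. 929–966.

[4] J. M. Bismut, *Conjugate convex functions in optimal stochastic control*, Journal of Mathematical Analysis and Applications, 44 (1973), pp. 384–404.

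[5] J. M. Bismut, *An introductory approach to duality in optimal stochastic control*, SIAM Review, 20 (1978), pp. 62–78.

[6] A. Cadenillas and I. Karatzas, *The stochastic maximum principle for linear, convex optimal control with random coefficients*, SIAM Journal on Control and Optimization, 33 (1995), pp. 590–624.

[7] E. J. C. Dela Vega and H. Zheng, *Duality method for multidimensional nonsmooth constrained linear convex stochastic control*, Journal of Optimization Theory and Applications, (2023), doi:10.1007/s10957-023-02237-w.

[8] F. Delarue and P. Lavigne, *Robust mean field control: stochastic maximum principle and variational mean field games*, arXiv:2604.21641, (2026).

[9] I. Ekeland and R. Témam, *Convex Analysis and Variational Problems*, SIAM, 1999.

[10] S. Fan and Y. Hu, *Existence and uniqueness of solution to scalar BSDEs with $L\exp(\mu\sqrt{2\log(1+L)})$-integrable terminal values: the critical case*, arXiv:1904.02761, (2019).

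[11] Y. Hu and S. Tang, *Existence of solution to scalar BSDEs with weakly $L^{1+}$-integrable terminal values*, arXiv:1704.05212, (2017).

[12] L. Koch and J. Kristensen, *On the validity of the Euler-Lagrange system without growth assumptions*, arXiv:2203.00333, (2022).

[13] D. Kramkov and W. Schachermayer, *Necessary and sufficient conditions in the problem of optimal investment in incomplete markets*, Annals of Applied Probability, 13 (2003), pp. 1504–1516.

[14] C. Labbé and A. J. Heunis, *Convex duality in constrained mean-variance portfolio optimization*, Advances in Applied Probability, 39 (2007), pp. 77–104.

[15] Y. Li and H. Zheng, *Constrained quadratic risk minimization via forward and backward stochastic differential equations*, SIAM Journal on Control and Optimization, 56 (2018), pp. 1130–1153.

[16] T. Pennanen and A.-P. Perkkiö, *Dual solutions in convex stochastic optimization*, arXiv:2205.15825, (2022).

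[17] P. Ramchandani, *Quadratic Loss Minimization in a Regime Switching Model with Control and State Constraints*, thesis, University of Waterloo, 2015.

[18] M. M. Rao and Z. D. Ren, *Theory of Orlicz Spaces*, Marcel Dekker, 1991.

[19] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[20] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[21] R. T. Rockafellar, *Existence and duality theorems for convex problems of Bolza*, Transactions of the American Mathematical Society, 159 (1971), pp. 1–40.

[22] R. T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, 1974.

[23] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[24] H. Zhang and X. Zhang, *Lagrangian dual method for solving stochastic linear quadratic optimal control problems with terminal state constraints*, arXiv:2301.08392, (2023).
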